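\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rank}{\mathop{\rm rank}\nolimits}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Stationary points and spurious eigenvalues of the rectangular multiparameter eigenvalue problems for ARMA and LTI models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stationary points of the least squares problems for ARMA$(p,q)$ models, $q\ge1$, and for autonomous LTI$(p)$ models are eigenvalues of a quadratic rectangular multiparameter eigenvalue problem (RMEP). We ask the converse question: which eigenvalues are stationary points? We answer it for generic data of length $N\ge\max(2p+1,2)$. The ARMA$(p,q)$ problem has exactly $\sum_j\binom qj\binom{N-2p-1}{j}4^j$ complex stationary points, and we give the corresponding number for LTI$(p)$. The other eigenvalues form a variety of codimension two, and there are infinitely many of them if the model has three or more parameters. Counted with multiplicity, there are $14N-21$ eigenvalues in total for ARMA(1,1) and $18N^2-84N+99$ for LTI(2), which proves two numerically observed patterns. For ARMA$(p,1)$ we replace the RMEP by a one-parameter quadratic eigenvalue problem of size $2N-4p-1$ with no spurious finite eigenvalues. We also show that real stationary ARMA models are invertible, and that for an open set of data none of them is the best stable invertible model.\\

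\noindent{\bf Keywords:} Rectangular multiparameter eigenvalue problem, ARMA, LTI, stationary point, algebraic degree, Yule--Walker equations
\end{abstract}

\section{Introduction}
A \emph{rectangular multiparameter eigenvalue problem} (RMEP) is given by a matrix $M(\theta)$ that depends polynomially on $\theta\in\C^k$ and has $k-1$ more rows than columns. Its \emph{eigenvalues} are the points where the columns are linearly dependent. The \emph{multiplicity} of an isolated eigenvalue is the codimension of the ideal of maximal minors of $M$ in the local ring at that point.

Two important RMEPs come from fitting a model to data $y_0,\dots,y_{N-1}$. In the autoregressive moving average model ARMA$(p,q)$, with $p\ge0$ and $q\ge1$, one minimizes $\|e\|^2$ subject to
\[
\sum_{i=0}^p\alpha_i\,y_{j-i}=\sum_{i=0}^q\gamma_i\,e_{j-i},\qquad j=p,\dots,N-1,
\]
where $\alpha_0=\gamma_0=1$. Here $\theta=(\alpha,\gamma)$ and $k=p+q$. Let $n=N-p$,
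\[
a(z)=z^p+\alpha_1z^{p-1}+\dots+\alpha_p,\qquad c(z)=z^q+\gamma_1z^{q-1}+\dots+\gamma_q,
\]
and let $T_a$ be the Toeplitz matrix whose rows are the coefficient vectors of $a,za,\dots,z^{n-1}a$. The constraints read $T_ay=T_ce$, and the least value of $\|e\|^2$ for a given real $\theta$ is
\begin{equation}\label{eq:f}
f(\theta)=w^TD^{-1}w,\qquad w=T_ay,\qquad D=D_c=T_cT_c^T.
\end{equation}
In the autonomous linear time-invariant model LTI$(p)$, with $p\ge1$, one minimizes $\|y-\wh y\|^2$ subject to $T_a\wh y=0$. This again gives \eqref{eq:f}, now with $c=a$, $\theta=\alpha$, and $k=q=p$. In both cases, a \emph{stationary point} is a point $\theta\in\C^k$ with $\det D\ne0$ and $\nabla f=0$.

Vermeersch and De Moor \cite{VDM} and De Moor \cite{DM} showed that the stationary points are eigenvalues of the quadratic RMEP
\begin{equation}\label{eq:M}
\begin{aligned}
w\,x_0+D\,x&=0,\\
(\partial_iw)\,x_0+(\partial_iD)\,x+D\,x^{(i)}&=0,\qquad i=1,\dots,k,\\
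(\partial_iw)^Tx+w^Tx^{(i)}&=0,\qquad i=1,\dots,k,
\end{aligned}
\end{equation}
where $\partial_i=\partial/\partial\theta_i$, and the eigenvector consists of $x_0\in\C$ and $x,x^{(1)},\dots,x^{(k)}\in\C^n$.

Hochstenbach, Ko\v{s}ir, and Plestenjak \cite{HKP} counted the eigenvalues of a generic polynomial RMEP and solved \eqref{eq:M} by means of operator determinants. They found far fewer eigenvalues than the generic number. Their computed counts grow linearly in $N$ for ARMA(1,1) and quadratically for LTI(2), and they expected these patterns to hold for generic data. More recent solvers use contour integrals \cite{GT} or homotopy \cite{PV}. It does not seem to have been asked how many of these eigenvalues are stationary points, and what the remaining ones are.

Several related counts are known. For the Gaussian likelihood, which is a different objective function, Am\'endola and Riffo \cite{AR} determine the number of critical points of the first-order moving average model and compute it for some higher orders and small samples. Ottaviani, Spaenlehauer, and Sturmfels \cite{OSS} count the critical points of low-rank Hankel approximation with \emph{generic} weights. The LTI problem has unit weights, for which they found the same numbers in computed examples. Lagauw, Vanpoucke, and De Moor \cite{LVD} derived a smaller, cubic RMEP for the LTI problem. Lagauw, Kayser, and De Moor \cite{LKD} count the critical points of $\mathcal H_2$ model reduction by applying the Porteous formula to an RMEP. They also announce a companion paper on the Hankel problem. We have not seen it, and it may overlap with the computation of the numbers $\varepsilon_d$ in Section~\ref{sec:LTI}. We know of no count for the least squares ARMA problem.

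In this paper we describe the whole spectrum of \eqref{eq:M} for generic data with $N\ge\max(2p+1,2)$. Our main result, Theorem~\ref{thm:arma}, states that ARMA$(p,q)$ has exactly
\begin{equation}\label{eq:delta}
\delta=\sum_{j=0}^q\binom qj\binom{N-2p-1}{j}\,4^j
\end{equation}
stationary points. This number grows as $N^q$, while a generic quadratic RMEP of the size of \eqref{eq:M} has on the order of $N^{p+q}$ eigenvalues. Theorem~\ref{thm:lti} gives the count for LTI$(p)$. Both rest on a property of the complex quadric $\sum e_i^2=0$ in a space of polynomials (Lemma~\ref{lem:key}). Theorem~\ref{thm:spec} identifies the other eigenvalues, which we call \emph{spurious}. For $k\ge3$ there are infinitely many, so the finiteness assumption of \cite{HKP} fails already for ARMA(2,1) and LTI(3). Theorems~\ref{thm:arma11} and~\ref{thm:lti2} prove the two patterns observed in \cite{HKP}.

{\bf Outline.} Section~\ref{sec:idea} shows how the two kinds of eigenvalues arise, and Section~\ref{sec:key} contains the key lemma. In Section~\ref{sec:ARMA} we count the stationary points of the ARMA model, derive a small eigenvalue problem for $q=1$, and discuss global optimality. Section~\ref{sec:LTI} treats the LTI model and Section~\ref{sec:spur} the spurious eigenvalues. Section~\ref{sec:concl} summarizes the results.

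{\bf Notation.} We assume $N\ge\max(2p+1,2)$ throughout. A property holds for \emph{generic} $y$ if it holds outside a proper algebraic subset of $\C^N$; it then holds for almost all real $y$. The space of complex polynomials of degree at most $d$ is $\cP_d$, with $\cP_{-1}=\{0\}$. We identify $g=\sum g_iz^i$ with its coefficient vector, so that $y\in\cP_{N-1}$. Orthogonality refers to the \emph{bilinear} form $\ip gh=\sum g_ih_i$, while $\|\cdot\|$ is the usual Hermitian norm. We write $H=(y_{i+j})$ for the $n\times(p+1)$ Hankel matrix of the data, which has rank $p+1$ for generic $y$. Thus $w=Ha$, and
\[
v^THa=\ip{av}{y},\qquad v^TD_cu=\ip{cv}{cu}\qquad\text{for } u,v\in\cP_{n-1}.
\]
We use these formulas also when $a\in\cP_p$ and $c\in\cP_q$ are not monic.

\section{From eigenvalues to stationary points}\label{sec:idea}
Where $D$ is nonsingular, we can solve the first two lines of \eqref{eq:M} for $x$ and $x^{(i)}$. With $u=D^{-1}w$, the last line becomes
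\begin{equation}\label{eq:elim}
-x_0\,\big(2(\partial_iw)^Tu-u^T(\partial_iD)u\big)=-x_0\,\partial_if=0,\qquad i=1,\dots,k.
\end{equation}
This elimination consists of invertible row and column operations. Near such a point, the maximal minors of \eqref{eq:M} therefore generate the ideal $(\partial_1f,\dots,\partial_kf)$. Spurious eigenvalues can occur only where $D$ is singular, and the next example shows that they do.

\begin{example}\label{ex:lines}\rm
For $q=1$ we have $D=(1+\gamma^2)I+\gamma R$, where $R$ has ones next to the diagonal and zeros elsewhere. The eigenvalues of $D$ are
\begin{equation}\label{eq:dj}
d_j(\gamma)=1+2\gamma\cos\frac{j\pi}{n+1}+\gamma^2,\qquad j=1,\dots,n.
\end{equation}
So $D$ is singular for $2n$ distinct values of $\gamma$, and each time its kernel is spanned by one vector $v$. If $w^Tv=0$, then $x^{(1)}=v$, with all other components zero, solves \eqref{eq:M}. For an ARMA model this is one affine condition on $\alpha$. For generic data we get $2n$ spurious points if $p=1$, and $2n$ lines of spurious eigenvalues if $p=2$.
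\end{example}

To avoid the inverse of $D$ we work with the Lagrangian
\[
L(\theta,u)=2w^Tu-u^TDu=2\ip{au}{y}-\ip{cu}{cu},\qquad u\in\cP_{n-1}.
\]
Where $D$ is nonsingular, $L=f-(u-D^{-1}w)^TD\,(u-D^{-1}w)$. Hence the stationary points of $f$ correspond to the critical points of $L$ with $\det D\ne0$, and this correspondence preserves nondegeneracy of the Hessian. The main difficulty in counting them is to show that no solutions lie at infinity or on $\det D=0$.

\section{Isotropic polynomials}\label{sec:key}
The following lemma says that the quadric $\ip ee=0$ is transversal to each set of polynomials with prescribed root multiplicities. The proof obtains a recurrence for moments by integration by parts, a device familiar from the theory of semiclassical orthogonal polynomials.

\begin{lemma}\label{lem:key}
Let $e$ be a nonzero polynomial with $\ip ee=0$. Then $e$ has a root $t\ne0$ such that $\ip{e}{e/(z-t)}\ne0$.
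\end{lemma}

\begin{proof}
Multiplication by $z$ preserves the bilinear form, so we may assume $e_0\ne0$. Let $d=\deg e$ and
\[
\Phi(z)=e(z)\,e(1/z)=e_0e_d\,z^{-d}\prod_{i=1}^{2d}(z-t_i),
\]
where the $t_i$ are the roots of $e$ and their reciprocals. For a rational function $h$ such that $h\Phi$ is a Laurent polynomial, let $\Lambda(h)$ be the constant term of $h\Phi$. Then $\Lambda(1)=\ip ee=0$.

Suppose that the claim fails, so that $\Lambda(1/(z-t))=0$ for each root $t$ of $e$. The functional $\Lambda$ is invariant under $z\mapsto1/z$, and
\[
\frac1{z^{-1}-t}=-\frac1t-\frac1{t^2}\cdot\frac1{z-t^{-1}}.
\]
Hence $\Lambda(1/(z-t_i))=0$ for $i=1,\dots,2d$.

For $j\ge1$, the Laurent polynomial $z\,(z^j\Phi)'$ has no constant term. It equals $h_j\Phi$, where
\[
h_j=(j-d)z^j+\sum_{i=1}^{2d}\frac{z^{j+1}}{z-t_i}\ \in\ (j+d)\,z^j+\cP_{j-1}+\sum_{i=1}^{2d}\frac{t_i^{j+1}}{z-t_i}.
\]
From $\Lambda(h_j)=0$ we get by induction that $\Lambda(z^j)=0$ for all $j\ge0$. This contradicts $\Lambda(z^d)=e_0e_d\ne0$.
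\end{proof}

\begin{lemma}\label{lem:prod}
If $c\in\cP_r$ and $u\in\cP_s$ are nonzero, then $cu$ is not orthogonal to $c\,\cP_s+u\,\cP_{r-1}$.
\end{lemma}

\begin{proof}
This space contains $cu$, and it contains $cu/(z-t)$ for every root $t$ of $cu$. Now apply Lemma~\ref{lem:key}.
\end{proof}

\section{ARMA model}\label{sec:ARMA}
The critical points of $L$ are the triples $(a,c,u)$, with $a$ and $c$ monic, that satisfy
\begin{align}
\ip{cv}{cu}&=\ip{av}{y}&&\text{for all }v\in\cP_{n-1},\label{eq:c1}\\
\ip{bu}{y}&=0&&\text{for all }b\in\cP_{p-1},\label{eq:c2}\\
\ip{hu}{cu}&=0&&\text{for all }h\in\cP_{q-1}.\label{eq:c3}
\end{align}
Equations \eqref{eq:c3} do not involve the data. They are the Yule--Walker equations for the linear prediction polynomial $c$ of the finite sequence $u$, and we study them first.

\subsection{The Yule--Walker variety}
Let $Z=Z_n\subset\PP(\cP_q)\times\PP(\cP_{n-1})$ be the set defined by \eqref{eq:c3}. In this subsection $n\ge1$ is arbitrary. Let $F=\ip{cu}{cu}$, so that
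\begin{equation}\label{eq:F}
F=c_q\,\ip{z^qu}{cu}\qquad\text{on }Z.
\end{equation}
Let $G_u=(\ip{z^iu}{z^ju})_{i,j=0}^{q-1}$. If $G_u$ is nonsingular, as it is for every real $u\ne0$, then the solutions of \eqref{eq:c3} are the multiples of one monic polynomial $c_u$ of degree $q$.

\begin{lemma}\label{lem:Z}
The set $Z$ has the following properties.
\begin{enumerate}\itemsep=-1mm
\item[a)] $D_cu\ne0$ at every point of $Z$.
\item[b)] At a point of $Z$ with $F\ne0$, we have $c_q\ne0$ and $G_u$ is nonsingular.
\item[c)] $Z$ is irreducible of dimension $n-1$, and $F$ does not vanish identically on it.
\item[d)] There is a proper closed subset $W\subset Z$ outside of which $F\ne0$, $\det D_c\ne0$, and $\ip{cu}{cu/(z-t)}\ne0$ for all roots $t$ of $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part a) is Lemma~\ref{lem:prod}.

Part b) is a known property of Toeplitz matrices (cf.\ \cite{GS}), and we include the short argument. The form $B(g,h)=\ip{gu}{hu}$ on $\cP_q$ has a symmetric Toeplitz matrix. By \eqref{eq:F}, $c_q\ne0$ and $B(z^q,c)\ne0$. The reversed polynomial $c^*=z^qc(1/z)$ satisfies $B(z\cP_{q-1},c^*)=0$, and together with $z\cP_{q-1}$ it spans $\cP_q$. Suppose that $g\ne0$ is an element of $\ker G_u$ of maximal degree. Then $B(zg,z\cP_{q-1})=0$ and $B(zg,c^*)=0$, so $B(zg,\cP_q)=0$. In particular $0=B(zg,c)=g_{q-1}B(z^q,c)$. Thus $zg\in\cP_{q-1}$ and $zg\in\ker G_u$, a contradiction.

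For c), note that each component $Z'$ of $Z$ has dimension at least $n-1$. By a), $(c,u)\mapsto D_cu$ defines a morphism $Z'\to\PP^{n-1}$. It is given by sections of the ample bundle $\cO(2,1)$, so it contracts no curve and is therefore surjective. On the affine cone over $Z'$, the differential of $D_cu$ then has rank $n$ at some smooth point.

Suppose that $F=0$ on $Z'$. Then one of the two factors in \eqref{eq:F} vanishes identically on $Z'$. In both cases, every tangent vector $(\dot c,\dot u)$ of the cone satisfies $\ip{\dot cu}{cu}=\dot c_q\ip{z^qu}{cu}=0$. Differentiating $F=0$ gives $\ip{c\dot u}{cu}=0$ as well. Hence
\[
u^T(\dot D_cu+D_c\dot u)=2\ip{\dot cu}{cu}+\ip{c\dot u}{cu}=0,
\]
which contradicts the rank being $n$. So the points with $F\ne0$ are dense in $Z$. By b), they form an open subset of the graph of $u\mapsto c_u$, and c) follows.

For d), real points show that none of $F$, $\det D_c$, and $u_{n-1}$ vanishes identically on $Z$. Let $n\ge2$, write $u=\prod_{i=1}^{n-1}(z-t_i)$, and consider the symmetric rational function $\rho(t_1,\dots,t_{n-1})=\ip{c_uu}{c_uu}$. It equals $1$ for $u=z^{n-1}$ and exceeds $1$ for every other real monic $u$, so it is not constant. By symmetry, none of its partial derivatives vanishes identically. By \eqref{eq:c3},
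\[
\partial\rho/\partial t_i=-2\,\ip{c_uu}{c_uu/(z-t_i)}.
\]
The product of these derivatives is a nonzero rational function of $u$, which proves d).
\end{proof}

\subsection{The number of stationary points}
Let $\rank H=p+1$ and $m=N-2p-1$. The solutions $u$ of \eqref{eq:c2} form a space $U$ of dimension $m+1$, which contains the space $U_0=\ker H^T$ of dimension $m$. Eliminating $a$ from \eqref{eq:c1} gives the system
\begin{equation}\label{eq:red}
\ip{hu}{cu}=0\quad(h\in\cP_{q-1}),\qquad \ip{cv}{cu}=0\quad(v\in U_0)
\end{equation}
of $q+m$ equations on $\PP(\cP_q)\times\PP(U)=\PP^q\times\PP^m$.

\begin{theorem}\label{thm:arma}
For the ARMA$(p,q)$ model with generic data the following holds.
\begin{enumerate}\itemsep=-1mm
\item[1)] $D$ is nonsingular at every critical point of $L$. The stationary points correspond bijectively to the solutions of \eqref{eq:red}, and these are all simple.
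\item[2)] There are exactly $\delta=\sum_j\binom qj\binom mj4^j$ stationary points. They are nondegenerate and have pairwise distinct $\gamma$.
\end{enumerate}
Moreover, suppose that for each $y$ in a nonempty open subset of $\R^N$ a polynomial $P(y,\theta)$ vanishes at some stationary point. Then for generic $y$ it vanishes at all of them.
\end{theorem}

\begin{proof}
The second group of equations in \eqref{eq:red} says that $D_cu=Ha$ for a unique $a\in\cP_p$, and $a\ne0$ by Lemma~\ref{lem:Z}a). Multiplying by $u^T$ gives
\begin{equation}\label{eq:Fl}
F=a_p\,\ell,\qquad\text{where }\ell=\ip{z^pu}{y}.
\end{equation}

We first show that for generic $y$ no solution lies in the set $W$ of Lemma~\ref{lem:Z}, which has dimension at most $n-2$. Fix $(c,u)\in W$ and $a\in\PP(\cP_p)$. Regard $a$ and $u$ as binary forms of degrees $p$ and $n-1$, and let $d$ be the degree of their greatest common divisor. The data for which this triple occurs lie in the linear space
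\[
Y=\{y:\ \eqref{eq:c2}\text{ holds and }T_ay=\tau D_cu\text{ for some }\tau\in\C\}.
\]
Both $\tau$ and $\ell$ are linear functions on $Y$, and $\tau F=a_p\ell$. Their common kernel is the orthogonal complement of $a\cP_{n-1}+u\cP_p$. It has dimension $d$, since the pairs $(v,b)\in\cP_{n-1}\times\cP_p$ with $av+ub=0$ form a space of dimension $d+1$. Hence $\dim Y\le d+2$. For given $u$ and $d$, the point $a$ varies in a set of dimension at most $p-d$. Adding the dimensions gives
\[
(n-2)+(p-d)+(d+2)=N.
\]
In each of the following cases one of the three terms can be lowered by one.
\begin{enumerate}\itemsep=-1mm
\item[a)] If $a_p\ne0$, then $\ell$ is determined by $\tau$, so $\dim Y\le d+1$.
\item[b)] If $a_p=0$ and $u_{n-1}\ne0$, then $a$ has a root at infinity that is not a root of $u$. So $a$ varies in dimension at most $p-d-1$.
\item[c)] If $a_p=u_{n-1}=0$, then by \eqref{eq:Fl} the triple can occur only if $F=0$. So $(c,u)$ lies in $Z_{n-1}\cap\{F=0\}$, which has dimension at most $n-3$ by Lemma~\ref{lem:Z}c), and is empty if $n=2$.
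\end{enumerate}
Thus the data with a solution in $W$ form a set of dimension less than $N$.

Now let $y$ be generic. At every solution of \eqref{eq:red}, the quantities $F$, $c_q$, $\ell$, and $\det D_c$ are nonzero. In the chart $c_q=\ell=1$ we have $a_p=F$, and dividing $a$ and $u$ by $F$ transforms \eqref{eq:red} into \eqref{eq:c1}--\eqref{eq:c3}. Conversely, a critical point of $L$ has $u\ne0$ because $Ha\ne0$, so it gives a solution of \eqref{eq:red}, and dividing by $\ell$ inverts the transformation. The two systems therefore have the same solutions with the same multiplicities.

At these solutions $a$ and $u$ are coprime. Indeed, for a common root $t$, equations \eqref{eq:c1} and \eqref{eq:c2} would give
\[
\ip{cu/(z-t)}{cu}=\ip{au/(z-t)}{y}=0,
\]
which is impossible outside $W$.

Let $\mathcal I$ be the solution scheme of \eqref{eq:c1}--\eqref{eq:c3} in the variables $(y,a,c,u)$, restricted to the open set where $G_u$ is nonsingular and $a$ and $u$ are coprime. On this set \eqref{eq:c3} is a nonsingular linear system for $\gamma$. Equations \eqref{eq:c1} and \eqref{eq:c2} form a linear system for $y$ whose matrix is the nonsingular Sylvester matrix of $a$ and $u$. So $\mathcal I$ is isomorphic to an open subset of the space $\C^N$ of pairs $(\alpha,u)$. In particular, it is smooth and irreducible of dimension $N$. For generic $y$, we have shown that all critical points of $L$ lie in the fiber of $\mathcal I$ over $y$. By generic smoothness this fiber is finite and reduced. This proves 1) and the nondegeneracy.

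The system \eqref{eq:red} has $q$ equations of bidegree $(1,2)$ and $m$ equations of bidegree $(2,1)$. By B\'ezout's theorem, its number of solutions is the coefficient of $\zeta_1^q\zeta_2^m$ in $(\zeta_1+2\zeta_2)^q(2\zeta_1+\zeta_2)^m$, which is $\delta$. In particular, the projection of $\mathcal I$ to the data space is dominant.

Let $H_1$ consist of the first $p$ columns of $H$. A stationary point satisfies
\begin{equation}\label{eq:alpha}
H_1^TD^{-1}Ha=0,
\end{equation}
which determines $\alpha$ from $\gamma$ if $H_1^TD^{-1}H_1$ is nonsingular. This is the case at the real points of $\mathcal I$ with $\rank H=p+1$, which are Zariski dense. It therefore fails only on a proper closed subset of $\mathcal I$, which a generic fiber avoids. This completes 2).

Finally, the zero set of $P$ in $\mathcal I$ has a Zariski dense projection to the data space. So it has dimension $N$ and equals $\mathcal I$.
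\end{proof}

The last statement shows that $\delta$ cannot be lowered by a better formulation. If an RMEP has coefficients that are polynomial in $y$ and captures a local minimizer for an open set of data, then for generic data all $\delta$ stationary points are among its eigenvalues. On the other hand, \eqref{eq:red} attains its B\'ezout number. A standard two-homogeneous homotopy \cite{MS} for this system thus tracks exactly one path per stationary point.

\subsection{ARMA$(p,1)$}
For $q=1$ a single spectral parameter suffices, whatever the value of $p$. Let the columns of $V$ and $K$ be bases of $U$ and $U_0$, respectively, and define the symmetric quadratic matrix polynomial
\begin{equation}\label{eq:S}
S(\gamma)=\begin{bmatrix}V^T(R+2\gamma I)V&V^TD(\gamma)K\\ K^TD(\gamma)V&0\end{bmatrix}
\end{equation}
of size $2m+1=2N-4p-1$.

\begin{theorem}\label{thm:qep}
For generic data, $\det S$ has degree $4m+1$. Its roots are simple, and they are the $\gamma$-coordinates of the stationary points of ARMA$(p,1)$.
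\end{theorem}

\begin{proof}
Write $B=V^T(R+2\gamma I)V$ and $Q=K^TDV$. With $c=z+\gamma$ and $u=V\xi$, system \eqref{eq:red} reads $\xi^TB\xi=0$, $Q\xi=0$. If $Q$ has rank $m$ and $\xi$ spans its kernel, then $S$ is singular exactly when $B\xi$ is in the range of $Q^T$, that is, when $\xi^TB\xi=0$. If $Q$ has smaller rank, then $S$ is singular. In that case $\ker Q$ has dimension at least two, so it contains a nonzero $\xi$ with $\xi^TB\xi=0$.

By Theorem~\ref{thm:arma}, $\det S$ therefore has exactly $4m+1$ distinct roots. Each nonzero term of the determinant contains one entry of $B$ and $m$ entries of each of $Q$ and $Q^T$, so the degree is at most $4m+1$.
\end{proof}

\noindent\rule{\textwidth}{0.5pt}\\
{\bf Algorithm 1: Stationary points of the ARMA$(p,1)$ model}\\[-2mm]
\rule{\textwidth}{0.3pt}\\
{\bf Input:} generic data $y_0,\dots,y_{N-1}$ and the order $p$\\
{\bf Output:} all $4N-8p-3$ stationary points\\
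\begin{tabular}{ll}
{\footnotesize 1:}&Compute bases $V$ of $\ker H_1^T$ and $K$ of $\ker H^T$.\\
{\footnotesize 2:}&Compute the finite eigenvalues $\gamma$ of \eqref{eq:S}.\\
{\footnotesize 3:}&For each $\gamma$, obtain $\alpha$ from the linear system \eqref{eq:alpha}.
\end{tabular}\\
\rule{\textwidth}{0.5pt}

\begin{example}\rm
For ARMA(1,1) with $N=12$, the method of \cite{HKP} uses singular pencils of size 1190, while \eqref{eq:S} is regular of size 19 and has 37 finite eigenvalues. For ARMA(2,1) with $N=7$ the sizes are 3542 and 5. In the latter case 29 eigenvalues are reported in \cite{HKP}, whereas generic data of this length have 9 stationary points.
\end{example}

\subsection{Real stationary points}
A model is \emph{stable} if the roots of $a$ lie in the open unit disk, and \emph{invertible} if the roots of $c$ do. All real eigenvalues in the ARMA examples of \cite{HKP} are invertible. The first part of the next theorem explains this by the classical minimum phase property of linear prediction \cite{Mak}.

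The second part shows that the guarantee of global optimality stated in \cite{VDM,HKP} does not hold for ARMA models. It is known in time series analysis that the sum of squares can be smallest on the boundary of the invertibility region; see \cite{Osb,Dav}. We give a proof of the failure for all orders and sample sizes under consideration.

\begin{theorem}\label{thm:real}
For the ARMA$(p,q)$ model the following holds.
\begin{enumerate}\itemsep=-1mm
\item[1)] If $y$ is real and $\rank H=p+1$, then every real stationary point is invertible.
\item[2)] For all $y$ in a nonempty open subset of $\R^N$, some stable invertible real model has a smaller value of $f$ than every real stationary point.
\end{enumerate}
\end{theorem}

\begin{proof}
For 1), $u=D^{-1}w$ is real and nonzero. Let $t$ be a root of $c$ and $v=cu/(z-t)$. By \eqref{eq:c3}, $v$ is orthogonal to the real vector $cu$. Since $zv=cu+tv$, we get $\|v\|^2=\|cu\|^2+|t|^2\|v\|^2$, so $|t|<1$.

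For 2), take $y=z^{n-1}$, for which $\rank H=p+1$, $U=\cP_m$, and $U_0=\cP_{m-1}$. At a real stationary point, \eqref{eq:red} shows that $e=cu$ is orthogonal to
\[
(qc-zc')\,u+c\,(mu-zu')=(q+m)\,e-ze'.
\]
So $\sum_i(q+m-i)\,e_i^2=0$, and $e$ is a multiple of $z^{q+m}$. Hence $\gamma=0$, and $f(\alpha,0)=\|a\|^2$ gives $\alpha=0$.

For real $\gamma$, let $\alpha(\gamma)$ be the solution of \eqref{eq:alpha}, which minimizes $f(\cdot,\gamma)$. The function $\gamma\mapsto f(\alpha(\gamma),\gamma)$ is positive. It tends to zero at infinity, because $D_c$ is quadratic in $c$ and positive definite for real $c\ne0$. So it has a maximizer, which gives a stationary point and must be $\gamma=0$. For a small $\gamma'\ne0$, the model $\theta'=(\alpha(\gamma'),\gamma')$ is thus stable and invertible, and $f(\theta')<f(0)$.

For data near $z^{n-1}$, the real stationary points stay in a bounded set by 1) and \eqref{eq:alpha}. By continuity they all tend to $0$ as the data tend to $z^{n-1}$. Hence $\theta'$ is better than all of them for data in a neighborhood of $z^{n-1}$.
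\end{proof}

\begin{example}\rm
This happens for the ARMA(2,1) example of \cite[Sec.~6.2]{HKP}, where
\[
y=[0.41702,\ 0.72032,\ 0.01234,\ 0.30233,\ 0.14676,\ 0.09234,\ 0.18626]^T
\]
and the best reported stationary point has $\|e\|^2=0.055204$. The stable invertible model $\alpha=(0,-0.5)$, $\gamma=-0.9$ fits the data with
\[
e\approx[0.13,\ -0.07917,\ -0.12908,\ 0.02442,\ -0.03685,\ 0.07971]^T,\qquad\|e\|^2\approx0.0481.
\]
To minimize over $\alpha\in\R^p$ and $|\gamma|\le1$, one has to add $\gamma=\pm1$ to the candidates in Step~3 of Algorithm~1.
\end{example}

\section{LTI model}\label{sec:LTI}
For the LTI model, $L=\ip yy-\ip{y-au}{y-au}$, and the fitted sequence is $\wh y=y-au$. The \emph{order} of a stationary point is the least order of a linear recurrence satisfied by $\wh y$. For $0\le d\le p$, let
\[
\varepsilon_d=\sum_{j=0}^d\binom{N-2d-1+j}{j}\,3^j.
\]
This is the count of \cite{OSS} for Hankel matrices of rank $d$ with generic weights. The factorization $g^2h$ of the misfit that we use below underlies the cubic RMEP of \cite{LVD}, and the Chern class computation is of the same kind as in \cite{LKD}. Lemma~\ref{lem:prod} is what makes it valid for unit weights.

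\begin{theorem}\label{thm:lti}
For the LTI$(p)$ model with generic data, every critical point of $L$ is nondegenerate and satisfies $\det D\ne0$ and $u_{n-1}\ne0$. For $d=0,\dots,p$ there are exactly
\[
\binom{N-1-2d}{p-d}\,\varepsilon_d
\]
stationary points of order $d$. In total, LTI(1) has $4N-6$ and LTI(2) has $8N^2-44N+59$ stationary points.
\end{theorem}

\begin{proof}
Consider the vector bundle
\[
\mathcal N_d=\{(g,e,\wh y):\ g\in\PP(\cP_d),\ \ e\in g^2\cP_{N-1-2d},\ \ \wh y\perp g\,\cP_{N-1-d}\}
\]
over $\PP^d$, which is smooth and irreducible of dimension $N$, and the map $\pi_d(g,e,\wh y)=e+\wh y$.

We first compute the degree of $\pi_d$. By Lemma~\ref{lem:prod}, applied to $g$ and $gh$, the map $h\mapsto\ip{g^2h}{g\,\cdot\,}$ from $\cP_{N-1-2d}$ to the dual of $\cP_{N-1-d}$ is injective for every $g\ne0$. It defines a bundle map $\cO(-3)^{N-2d}\to\cO^{N-d}$ whose cokernel $\mathcal E$ is a vector bundle of rank $d$. Each $y$ gives a section $\ip{y}{g\,\cdot\,}$ of $\mathcal E(1)$, whose zeros correspond bijectively to the points of $\pi_d^{-1}(y)$. These sections generate $\mathcal E(1)$. A generic one therefore has only simple zeros, and their number is
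\[
\deg c_d(\mathcal E(1))=\sum_{j=0}^d\deg c_j(\mathcal E)=\varepsilon_d,
\]
since the total Chern class of $\mathcal E$ is $(1-3\zeta)^{-(N-2d)}$.

A generic $y$ is a regular value of $\pi_d$, and its preimages avoid any given proper closed subset of $\mathcal N_d$. Writing $e=g^2h$, we may thus assume the following at every preimage:
\begin{enumerate}\itemsep=-1mm
\item[a)] $g$ is monic of degree $d$, $\deg h=N-1-2d$, and $gh$ has simple roots;
\item[b)] $\wh y_j=\sum_{i=1}^d\kappa_it_i^j$, where the $t_i$ are the roots of $g$ and all $\kappa_i\ne0$;
\item[c)] $\det D_a\ne0$ for every divisor $a$ of $gh$ of degree $p$.
\end{enumerate}

A pair $(a,u)$ is critical for $L$ exactly when $y-au$ is orthogonal to $a\cP_{n-1}+u\cP_{p-1}$. We have $u\ne0$ because $Ha\ne0$. This space equals $g\,\cP_{N-1-d}$, where $g=\gcd(a,u)$ and $d=\deg g$. Hence a critical point consists of a point of $\pi_d^{-1}(y)$ and a monic divisor $a/g$ of $h$ of degree $p-d$. By a), every such choice gives a critical point with $\gcd(a,u)=g$ and $\deg u=n-1$. By c) it is a stationary point, and by b) its order is $d$. This gives the stated numbers.

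It remains to prove nondegeneracy. A polynomial near $e=g^2h$ factors uniquely as $\tilde h\prod_{i=1}^d\big((z-s_i)^2-\eta_i\big)$ with $(\tilde h,s,\eta)$ near $(h,t,0)$, and these are local coordinates. Near $(a,u)$ we use the coordinates $(\tilde h,s,\xi)$, where $s_i+\xi_i$ and $s_i-\xi_i$ are the roots of the two factors near $t_i$. Multiplication is then given by $\eta_i=\xi_i^2$.

Let $\varphi(v)=\ip{y-v}{y-v}$. The Hessian of $-L$ is block diagonal with two blocks. The first is the Hessian of $\varphi$ on the manifold $\eta=0$, whose tangent space at $e$ is $g\,\cP_{N-1-d}$. The critical equations on this manifold define the fiber of $\pi_d$, so this block is nonsingular. The second block is diagonal, with entries
\[
2\,\partial\varphi/\partial\eta_i=4\,\ip{\wh y}{e/(z-t_i)^2}=2\kappa_i\,e''(t_i),
\]
which are nonzero by a) and b).
\end{proof}

\section{Spurious eigenvalues}\label{sec:spur}
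We now show that the construction of Example~\ref{ex:lines} accounts for all spurious eigenvalues. Let
\[
\Sigma=\{\theta\in\C^k:\ \rank\,[\,D\ \ w\,]<n\}.
\]
This set has no real points, since $D$ is positive definite for real $\theta$.

\begin{theorem}\label{thm:spec}
For the ARMA$(p,q)$ and LTI$(p)$ models with generic data the following holds.
\begin{enumerate}\itemsep=-1mm
\item[1)] The eigenvalues of \eqref{eq:M} are the stationary points, each of multiplicity one, and the points of $\Sigma$.
\item[2)] If $k=1$, then $\Sigma$ is empty. If $k\ge2$, then $\Sigma$ is nonempty of pure dimension $k-2$.
\end{enumerate}
In particular, \eqref{eq:M} has finitely many eigenvalues if and only if $k\le2$.
\end{theorem}

\begin{proof}
For 1), consider an eigenvector with $x_0=1$ and put $u=-x$, so that $Du=w$. Multiplying the second line of \eqref{eq:M} by $u^T$ and using the third gives $2(\partial_iw)^Tu-u^T(\partial_iD)u=0$. So $(\theta,u)$ is a critical point of $L$. By Theorem~\ref{thm:arma} or~\ref{thm:lti}, $\theta$ is a nondegenerate stationary point. By \eqref{eq:elim}, every such point is an eigenvalue of multiplicity one.

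If $x_0=0$, then $Dx=0$, and the second line gives $x^T(\partial_iD)x=0$ for all $i$. These conditions say that $cx$ is orthogonal to $c\,\cP_{n-1}+x\,\cP_{q-1}$. By Lemma~\ref{lem:prod},
\begin{equation}\label{eq:trans}
Dx=0\ \text{ and }\ x^T(\partial_iD)x=0\ \text{ for all }i\quad\Longrightarrow\quad x=0.
\end{equation}
What remains of \eqref{eq:M} is $Dx^{(i)}=0$ and $w^Tx^{(i)}=0$, which has a nonzero solution exactly for $\theta\in\Sigma$.

For 2), the rank drop locus of an $n\times(n+1)$ matrix has codimension at most two at each of its points. To get equality, we show that $\Sigma$ contains no component $C$ of the hypersurface $\det D=0$, which does not depend on $y$. Fix a smooth point of $C$ near which the rank of $D$ on $C$ is constant. Differentiating $Dv=0$ along $C$ shows that $v^T\dot Dv=0$ for all $v\in\ker D$ and all directions tangent to $C$. If $\dim\ker D\ge2$, we can choose $v\ne0$ such that this also holds for one transversal direction, contrary to \eqref{eq:trans}. So $\ker D$ is spanned by one vector $v$, and $w^Tv=\ip{av}{y}\ne0$ for generic $y$. The chosen point is then not in $\Sigma$.

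It remains to show that $\Sigma\ne\emptyset$ for $k\ge2$. For an ARMA model with $p\ge1$, apply Example~\ref{ex:lines} to $c=z^{q-1}(z+\gamma)$. In the other cases $q\ge2$, and we take $c=z^{q-2}b$ with $b\in\PP(\cP_2)$. The maximal minors of $[\,D\ \ w\,]$ are forms of positive degree in $b$ and generate an ideal of height at most two, so they have a common zero. On the line $b_2=0$, the matrix $D=(b_0^2+b_1^2)I+b_0b_1R$ is singular at finitely many points, each time with a kernel of dimension one. For generic $y$, none of these kernels is orthogonal to $w$. So the common zero has $b_2\ne0$ and gives a point of $\Sigma$.
\end{proof}

\subsection{ARMA(1,1)}
\begin{theorem}\label{thm:arma11}
For ARMA(1,1) with generic data, the eigenvalues of \eqref{eq:M} are $4N-11$ stationary points and $2N-2$ spurious points of multiplicity five, one for each $\gamma\ne\pm1$ with $\gamma^{2N}=1$. The total multiplicity is $14N-21$.
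\end{theorem}

\begin{proof}
By Example~\ref{ex:lines} and Theorems~\ref{thm:arma} and~\ref{thm:spec}, only the multiplicity five remains to be shown. After a constant orthogonal change of basis, $D$ is diagonal with entries \eqref{eq:dj}. At a spurious point, $d_j=w_j=0$ for exactly one $j$, and $s=d_j(\gamma)$ and $t=w_j(\alpha)$ are local coordinates. We have $f=t^2/s+r$, where $r=\sum_{l\ne j}w_l^2/d_l$ is regular at the point. Subscripts $s$ and $t$ of $r$ will denote partial derivatives.

Using $\partial_s$ and $\partial_t$ in \eqref{eq:M} only rescales rows and columns. We eliminate the components $l\ne j$ as in \eqref{eq:elim} and are left with five scalar equations:
\begin{gather*}
tx_0+sx=0,\qquad x+sx^{(s)}=0,\qquad x_0+sx^{(t)}=0,\\
tx^{(s)}-r_sx_0=0,\qquad x+tx^{(t)}-r_tx_0=0.
\end{gather*}
Eliminating $x$ and $x_0$ by the second and third equations leaves the matrix
\[
\begin{bmatrix}s^2&st\\ t&sr_s\\ -s&t+sr_t\end{bmatrix}.
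\]
Put $\tau=t+\frac12sr_t$ and $\kappa=r_s-\frac14r_t^2$. The minors $\mu_{ij}$ formed from rows $i$ and $j$ satisfy
\[
\mu_{23}=\tau^2+\kappa s^2,\qquad \mu_{13}=2s^2\tau,\qquad \mu_{12}+s\mu_{23}=2\kappa s^3+r_ts^2\tau.
\]

We claim that $\kappa\ne0$ at $s=t=0$. At this point take $u_l=w_l/d_l$ for $l\ne j$ and $u_j=-\frac12r_t$. Then $Du=w$, $\partial_tL=2u_j+r_t=0$, and $\partial_sL=r_s-u_j^2=\kappa$. So $\kappa=0$ would give a critical point of $L$ with singular $D$, contrary to Theorem~\ref{thm:arma}.

The ideal of minors is thus generated by $\tau^2+\kappa s^2$ and all cubic monomials in the local coordinates $s$ and $\tau$. The quotient has the basis $1,s,\tau,s^2,s\tau$.
\end{proof}

\subsection{LTI(2)}
\begin{theorem}\label{thm:lti2}
For LTI(2) with generic data, \eqref{eq:M} has $18N^2-84N+99$ eigenvalues counted with multiplicity. The spurious ones contribute $10(N-2)^2$.
\end{theorem}

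\begin{proof}
We homogenize by writing $a=\alpha_0z^2+\alpha_1z+\alpha_2$, and keep the derivatives with respect to $\alpha_1$ and $\alpha_2$. Since $w$ is linear and $D$ is quadratic in $a$, the matrix of \eqref{eq:M} is a bundle map
\[
\cO\oplus\cO(-1)^n\oplus\cO(-2)^{2n}\ \longrightarrow\ \cO(1)^n\oplus\cO^{2n}\oplus\cO(-1)^2
\]
on $\PP^2$. By the Porteous formula \cite[Thm.~14.4]{Ful}, if its rank drops at finitely many points, then their total multiplicity is the degree two term in the quotient of the total Chern classes of target and source. This is the coefficient of $\zeta^2$ in
\[
(1+\zeta)^n(1-\zeta)^{2-n}(1-2\zeta)^{-2n}=1+(6n-2)\,\zeta+(18n^2-8n+1)\,\zeta^2+\cdots.
\]
There are finitely many eigenvalues with $\alpha_0\ne0$ by Theorem~\ref{thm:spec}, so we examine the line $\alpha_0=0$.

At $a=1$ we have $D=I$ and $\partial_1f=2y_{n-1}y_n\ne0$, so this point is not an eigenvalue. On the rest of the line we set $\alpha_1=1$. There $w$ and $D$ are those of LTI(1) for the data $y_0,\dots,y_{N-2}$, and we argue as in the proof of Theorem~\ref{thm:spec}. An eigenvector with $x_0=0$ would give a point of the set $\Sigma$ of that problem, which is empty. An eigenvector with $x_0\ne0$ gives one of its $4(N-1)-6=4n-2$ stationary points.

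Near each of these points, $D$ is nonsingular and the ideal of minors is $(\partial_1f,\partial_2f)$. As $f$ is homogeneous of degree zero, Euler's identity turns this ideal into $(\alpha_0\,\partial_0f,\,\partial_2f)$. At the point itself,
\[
\partial_0f=2\,\ip{z^2u}{y-au}.
\]
Here $a$ and $u$ do not depend on $y_{N-1}$, and the coefficient of $y_{N-1}$ is $2u_{n-1}\ne0$. So $\partial_0f\ne0$ for generic $y$, and the ideal is $(\alpha_0,\partial_2f)$. By the nondegeneracy in Theorem~\ref{thm:lti}, each of the $4n-2$ points has multiplicity one.

This leaves $18n^2-12n+3=18N^2-84N+99$ eigenvalues in $\C^2$. Subtracting the $8N^2-44N+59$ stationary points gives $10(N-2)^2$.
\end{proof}

\begin{example}\rm
Table~\ref{tab:split} evaluates our formulas for some of the sample sizes used in \cite{HKP}. The totals coincide with the numbers of eigenvalues computed there. In each case most of the total is spurious.
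\end{example}

\begin{table}[htb!]
\centering
\caption{Eigenvalues of \eqref{eq:M} for generic data, counted with multiplicity.}\label{tab:split}
\vspace{1mm}
{\footnotesize
\begin{tabular}{r|rrr|rrrr}\hline
&\multicolumn{3}{c|}{ARMA(1,1)}&\multicolumn{4}{c}{LTI(2)}\\
$N$&Stationary&Spurious&Total&Order $2$&Order $<2$&Spurious&Total\\ \hline
6&13&50&63&34&49&160&243\\
8&21&70&91&103&116&360&579\\
10&29&90&119&208&211&640&1059\\
12&37&110&147&349&334&1000&1683\\ \hline
\end{tabular}}
\end{table}

\section{Conclusions}\label{sec:concl}
For generic data with $N\ge\max(2p+1,2)$, we have counted the stationary points of the least squares ARMA$(p,q)$ and LTI$(p)$ problems and identified the remaining eigenvalues of \eqref{eq:M}. Table~\ref{tab:sum} lists the principal cases.

\begin{table}[htb!]
\centering
\caption{The spectrum of \eqref{eq:M} for generic data.}\label{tab:sum}
\vspace{1mm}
{\footnotesize\renewcommand{\arraystretch}{1.35}
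\begin{tabular}{lll}\hline
Model&Stationary points&Spurious eigenvalues\\ \hline
ARMA(1,1)&$4N-11$&$2N-2$ points of multiplicity five\\
ARMA(2,1)&$4N-19$&$2N-4$ lines\\
ARMA$(p,q)$, $p+q\ge2$&$\sum_j\binom qj\binom{N-2p-1}{j}4^j$&dimension $p+q-2$\\
LTI(2)&$8N^2-44N+59$&total multiplicity $10(N-2)^2$\\
LTI$(p)$, $p\ge2$&$\sum_d\binom{N-1-2d}{p-d}\varepsilon_d$&dimension $p-2$\\ \hline
\end{tabular}}
\end{table}

The spurious eigenvalues are never real, so they do not change the real solutions. They do make the eigenvalue problem larger and degenerate. For ARMA models they are absent from \eqref{eq:red} and, when $q=1$, from \eqref{eq:S}. Our statements about these two formulations are algebraic, and we have not studied their behavior in floating point arithmetic.

By Theorem~\ref{thm:real}, a global method for ARMA models has to examine the boundary of the invertibility region as well. For $q=1$ this boundary consists of two values of $\gamma$. For $q\ge2$, we leave open the count of the stationary points on its strata.

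\end{document}
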